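# DIFFUSE CONFUSION ACTS AS GAUSSIAN NOISE: A SHANNON CEILING FOR RANDOMLY ASSIGNED LABELS UNDER A SOFTMAX HEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that regresses onto $n$ label points in $\mathbb R^d$ predicts a linear combination of them: the true point with weight $a$, and its rivals with weights $\nu_j$. Whoever places the points therefore also designs the interference, with no limit on norm or precision. We bound what this freedom is worth when labels are assigned to points at random and one linear softmax head serves all assignments. For every geometry and any choice of at most $n^{1/10}$ rivals, the information gain in nats is at most

$$\frac d2\ln\Big(1+\frac{a^2}{\|\nu\|_2^2}\Big)+Cd\Big(\frac{\|\nu\|_\infty}{\|\nu\|_2}\Big)^{c},$$

with absolute constants $C,c>0$. Suppose further that these are the only rivals, that all texts share the same weights, that $a^2/\|\nu\|_2^2$ is fixed, and that $\|\nu\|_\infty/\|\nu\|_2\to0$. Then a random Gaussian cloud attains the first term, capped at $\ln n$, up to $o(d)$. In this regime no arrangement improves on a random one to first order, and matching one-hot takes $2\ln n/\ln(1+a^2/\|\nu\|_2^2)$ dimensions, asymptotically. The proof rests on a central limit theorem for sub-Gaussian vectors whose error per coordinate does not depend on the dimension.

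## 1 INTRODUCTION

**Below the simplex, the ceiling is missing.** Anonymous (2027) split the information gain of a label geometry into a reference level, an arrangement gain and an assignment gain. They prove that at fixed temperature the regular simplex has the best average over relabellings. The simplex needs $d\ge n-1$, however, and a label embedding is usually chosen in order to have $d\ll n$. In that range their ceiling is unattainable and their second-order expansion gives no level. This leaves open how much a well-chosen arrangement can deliver, and whether it can beat a random one.

**The problem is a channel whose noise is made of its own codewords.** After a random relabelling, the prediction is the true point plus a weighted sum of other points. With a Gaussian cloud that sum is Gaussian, and Shannon's formula appears. An upper bound for all geometries is harder. The sum is discrete, so an unrestricted decoder can undo it even on a line. The classical central limit theorem does not help, because the dimension may far exceed the number of rivals and the points may live on arbitrarily many scales.

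**Contributions.** Output codes, superposition and nearest-neighbour decoding each have related bounds (Appendix B). We add three results.

1. **A ceiling (Section 3).** Under a random assignment and a softmax head, Shannon's formula bounds every geometry, using up to $n^{1/10}$ rivals. The error per dimension depends only on the share of the largest rival.
2. **The level (Section 4).** For tasks with one diffuse score profile of that size, the ceiling is attained to first order. This gives the optimal gain in every dimension and the dimension needed to match one-hot.
3. **A limit theorem (Section 3).** Sums of many small independent sub-Gaussian vectors are close to Gaussian in Wasserstein distance per coordinate, uniformly in the dimension.

**Scope.** The head is arbitrary within its class but is held fixed across relabellings, as in the theorems of Anonymous (2027). The constants are poor, so the results say nothing numerical about a task with 17 classes. The ceiling is sharp only when the rivals are diffuse. Information is in nats; divide by $\ln2$ for bits.

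## 2 THE MEASURE: MARGIN, RIVALS, HEAD

**A text enters through one score vector.** A geometry is a list $Z=(z_1,\dots,z_n)$ of points in $\mathbb R^d$, which we centre. A text with label $y$ has scores $g\in\mathbb R^n$, for instance those of a ridge fitted to one-hot targets. Under the assignment $\pi$, its prediction is $\sum_\ell g_\ell z_{\pi(\ell)}$.

**The head is log-concave.** A head maps $x\in\mathbb R^d$ to a probability vector $p(x)$ over the $n$ points. We require each $\ln p_i$ to be concave. This covers every linear softmax $p_i(x)\propto\exp(\langle w_i,x\rangle+b_i)$, and hence the softmax over squared distances at every temperature. The *fibre gain* of the text is

$$F=\mathbb E_\pi\ln\Big[n\,p_{\pi(y)}\Big(\sum_\ell g_\ell z_{\pi(\ell)}\Big)\Big],\qquad \pi\text{ uniform}.$$

Its average over texts is the fibre mean $M_1$ of Anonymous (2027). Their assignment gain is the information gain of the actual assignment minus $M_1$.

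**Three numbers summarise the scores.** Select $m\le n-2$ wrong labels and call them *rivals*. Let $g_0$ be the mean score of the remaining wrong labels. Put $a=g_y-g_0$, and put $\nu_j=g_j-g_0$ for each rival $j$. Signs are unrestricted, and we assume $\nu\ne0$. The three numbers are the margin $a$ and

$$v=\|\nu\|_2^2,\qquad \theta=\|\nu\|_\infty/\|\nu\|_2 .$$

Confusion is *diffuse* when $\theta$ is small. For $m$ equal rivals, $\theta=m^{-1/2}$.

## 3 THEORY: THE CEILING, AND WHY THE INTERFERENCE IS GAUSSIAN

**Shannon's formula bounds every arrangement.**

**Theorem 1** (the ceiling). *There are absolute constants $C,c>0$ with the following property. For every $n\ge3$ and $d\ge1$, every geometry, every log-concave head, every score vector and every selection of $m\le n^{1/10}$ rivals with $\nu\neq0$,*

$$F\le\frac d2\ln\Big(1+\frac{a^2}{v}\Big)+Cd\,\theta^c. \tag{1}$$

The scores outside the selection are unrestricted, so averaging (1) over texts bounds $M_1$ on any task. Also $F\le\ln n$ trivially.

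**A Gaussian cloud meets the bound.**

**Theorem 2** (attainment). *Suppose that every unselected wrong label has score exactly $g_0$. Draw the $z_i$ independently from $N(0,\mathrm{Id})$, and use the head $p_i(x)\propto\exp(-|x-g_0\sum_\ell z_\ell-az_i|^2/2v)$. Then*

$$\mathbb E_ZF\ge\min\Big\{\ln n,\ \frac d2\ln\Big(1+\frac{a^2}{v}\Big)\Big\}-\theta d-\min\Big\{2\sqrt d,\ \frac{(1+a^2/v)^d}{n}\Big\}.$$

This head is the distance softmax applied after one shift and one rescaling of the prediction. Centring the cloud only changes the shift.

**The interference dominates a noise that hides the label.** Write $U\preceq N$ if $\mathbb E\psi(U)\le\mathbb E\psi(N)$ for every convex $\psi$. The loss of a log-concave head is convex. Replacing the interference $N$ by such a $U$ can therefore only help the head, and after the replacement its gain is at most a mutual information. The following theorem supplies a suitable $U$.

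**Theorem 3** (the minorant). *Let $Z,Z_1,\dots,Z_m$ be i.i.d., centred and finitely supported in $\mathbb R^d$. For every $m$ and every $\nu\in\mathbb R^m\setminus\{0\}$ there is $U\preceq\sum_j\nu_jZ_j$, independent of $Z$, such that for all $a\in\mathbb R$,*

$$\mathrm I(Z;aZ+U)\le\frac d2\ln\Big(1+\frac{a^2}{v}\Big)+Cd\,\theta^c .$$

It follows that (1) holds with no restriction on $m$ when the rivals are drawn independently and uniformly, with replacement. The restriction $m\le n^{1/10}$ comes only from passing to permutations.

**The limit theorem behind it has no dependence on dimension.** Call a centred $X$ *sub-Gaussian with proxy $\sigma^2$* if $\mathbb Ee^{\langle u,X\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$.

**Theorem 4** (dimension-free central limit theorem). *Let $X_1,\dots,X_m$ be independent and sub-Gaussian in $\mathbb R^d$, with proxies $\sigma_j^2$ satisfying $\sum_j\sigma_j^2\le1$ and $\max_j\sigma_j\le\theta\le1$. Then $S=\sum_jX_j$ can be coupled with $\Gamma\sim N(0,\operatorname{Cov}S)$ so that*

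$$\big\|\mathbb E[S\mid\Gamma]-\Gamma\big\|_{L^2}\le7\theta^{1/4}\sqrt d\qquad\text{and}\qquad\mathbb E|S-\Gamma|^2\le14\theta^{1/4}d .$$

**Four steps lead from Theorem 4 to Theorem 3.**

1. A few rivals already dominate a continuous *coarse noise*. It fixes a Euclidean structure in which small errors carry little information.
2. In that structure, a cheap piece of side information leaves a sub-Gaussian residual of $Z$, with some mean covariance $M$.
3. By Theorem 4, the interference dominates $N(0,vM)$ up to a small error, which the coarse noise hides.
4. The residual signal has covariance $a^2M$. The matrix $M$ cancels in the signal-to-noise ratio, and the geometry disappears from the bound.

## 4 RESULTS: WHAT IS LEFT FOR A GEOMETRY TO BUY

**On a diffuse task, a random arrangement is optimal to first order.** Call a task *homogeneous* if all texts have the same $a>0$, $\nu$ and $g_0$, and every unselected wrong label has score $g_0$. Which labels are the rivals may vary arbitrarily from text to text.

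**Corollary 5** (the level). *Take a sequence of homogeneous tasks with $m\le n^{1/10}$, with $a^2/v=\mathsf{snr}>0$ fixed, and with $\theta\to0$. For any sequence of dimensions $d$, the supremum over geometries and log-concave heads satisfies*

$$\sup M_1=(1+o(1))\min\Big\{\ln n,\ \frac d2\ln(1+\mathsf{snr})\Big\}.$$

*It exceeds the mean gain of the Gaussian cloud of Theorem 2 by at most $o(d)$.*

*Proof.* Since $n\ge m\ge\theta^{-2}\to\infty$, the errors in Theorems 1 and 2 are $o(d)$, uniformly in $d$. This proves the second claim. It also proves the first for $d\le4\ln n/\ln(1+\mathsf{snr})$. For larger $d$, use $M_1\le\ln n$ and embed a geometry of lower dimension. □

On these tasks the true label eventually has the top score, so one-hot collects $\ln n$ as the temperature tends to zero. For fixed $\alpha\in(0,1)$, collecting a fraction $\alpha$ of that under a random assignment therefore takes

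$$d=(1+o(1))\,\frac{2\alpha\ln n}{\ln(1+\mathsf{snr})}$$

dimensions. This is both necessary and sufficient.

**The assignment has no such ceiling.** Split the labels into blocks of size $m+1$, with $m\le n^{1/10}$. Give the true label score $a$, its block-mates score $a/\sqrt m$, and all other labels score zero. Choose $a$ so that the scores sum to one. Put each block on its own point of a line.

The prediction is then exactly the true point. As the temperature tends to zero, the gain tends to $\ln\frac n{m+1}$. Theorem 1 bounds the fibre mean of the same geometry by $\frac12\ln2+Cm^{-c/2}$. So a single dimension carries an assignment gain of at least $0.9\ln n-O(1)$.

**Diffuseness cannot be dropped.** Take $a=1$, a single rival of weight $t\in(0,1)$, and the cube $\{\pm1\}^d$. The signs of the prediction identify the label, so the gain approaches $d\ln2$. As $t\to1$ this is twice the first term of (1).

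## 5 CONCLUSION

Under a random assignment and a softmax head, diffuse confusion limits a geometry as Gaussian noise would, however the points are placed. On homogeneous diffuse tasks with at most $n^{1/10}$ rivals and a fixed signal-to-noise ratio, this determines the level in every dimension. A random cloud reaches that level once the head may rescale the prediction. Any first-order gain beyond it must come from which label sits where.

Three questions remain open here. We have not found the best exponent $c$. We have not treated permutation nulls whose interference is spread over more than $n^{1/10}$ labels. We have not treated heads that are refitted for each relabelling.

## REFERENCES

J. Alcala, R. Andreeva, V. Kobzar, D. Mixon, S. Na, S. Sule, Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

Anonymous. One-hot is already a geometry: what a label space buys, in bits. Under review, ICLR 2027.

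A. Barron. Entropy and the central limit theorem. *Ann. Probab.*, 1986.

T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.

L. Danzer, B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.*, 1962.

L. Dümbgen, R. Samworth, D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Ann. Statist.*, 2011.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.

I. Evron, O. Onn, T. Weiss Orzech, H. Azeroual, D. Soudry. The role of codeword-to-class assignments in error-correcting codes: an empirical study. *AISTATS*, 2023.

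N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 2017.

D. Hsu, S. Kakade, J. Langford, T. Zhang. Multi-label prediction via compressed sensing. *NeurIPS*, 2009.

A. Lapidoth. Nearest neighbor decoding for additive non-Gaussian noise channels. *IEEE Trans. Inf. Theory*, 1996.

R. Liptser, A. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.

G. Pisier. A new approach to several results of V. Milman. *J. Reine Angew. Math.*, 1989.

R. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.

A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inf. Control*, 1959.

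V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

E. Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.

B.-H. Vritsiou. Regular ellipsoids and a Blaschke–Santaló-type inequality for projections of non-symmetric convex bodies. *J. Funct. Anal.*, 2024.

Z. Wang et al. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.

R. Zamir, U. Erez. A Gaussian input is not too bad. *IEEE Trans. Inf. Theory*, 2004.

A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Relat. Fields*, 2018.

J. Zhang, C. Scott. Label embedding via low-coherence matrices. arXiv:2305.19470, 2023.

J. Zou, J. Chen, A. Özgür, J. Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.

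## A PROOFS, STEP BY STEP

### A.1 Notation, and the facts taken from the literature

Throughout, $G$ is a standard Gaussian vector independent of everything else, and $C$ is an absolute constant that may change between lines. We write $h$ for differential entropy, $H$ for discrete entropy and $\|\cdot\|$ for the Hilbert–Schmidt norm. For independent $X,W$ put $\iota(X,W)=\mathrm I(X;X+W)$. Gaussian maximality of entropy gives

$$\iota(X,\sqrt sG)\le\tfrac d2\ln\big(1+\mathbb E|X|^2/(sd)\big). \tag{2}$$

**(F1) Convex order.** We have $U\preceq N$ if and only if some coupling satisfies $\mathbb E[N\mid U]=U$ (Strassen, 1965). The order is preserved by independent sums. If $U_1,U_2\preceq N$, then $(1-\delta)U_1+\delta U_2\preceq N$ for $\delta\in[0,1]$, under any coupling. For centred $Z$ and $t\in[0,1]$, $tZ\preceq Z$.

**(F2) Log-concave projection** (Dümbgen et al., 2011, Theorem 2.2 and Remark 2.3). Let $S$ be integrable and not supported on a hyperplane. There is a random vector $V$ with density $e^{-\phi}$, where $\phi$ is convex and lower semicontinuous, such that $V\preceq S$ and $\mathbb E\phi(S)=\mathbb E\phi(V)=h(V)$.

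**(F3) Regular position** (Pisier, 1989, for symmetric bodies; Vritsiou, 2024, in general). There are absolute constants $D,\beta>0$ such that every convex body in $\mathbb R^d$ has a linear image $K$ with the following property. Let $\mathbb B$ be the ball of radius $\sqrt d$. For every $t\ge1$, at most $\exp(Dd/t^\beta)$ translates of $t\mathbb B$ cover $K$, and at most that many translates of $tK$ cover $\mathbb B$.

**(F4) Fisher information** (Stam, 1959; Barron, 1986). For $W$ with finite variance and finite entropy, $\iota(\sqrt tG,W)=\frac12\int_0^t\mathcal J(W+\sqrt uG)\,du$. For independent $W_l$ and $\sum_l\alpha_l^2=1$, we have $\mathcal J(\sum_l\alpha_lW_l)\le\sum_l\alpha_l^2\mathcal J(W_l)$.

**(F5) Square roots** (Powers & Størmer, 1970). For positive semidefinite matrices, $\|P^{1/2}-Q^{1/2}\|^2\le\operatorname{tr}|P-Q|\le\sqrt d\,\|P-Q\|$.

The next inequality is also standard; compare Zamir & Erez (2004).

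**Lemma 6** (triangle inequality). *Let $X,Y,W$ be independent with finite variances. Suppose that $Y$ and $W$ have finite entropies and that one of them is a centred Gaussian. Then $\iota(X,W)\le\iota(X,Y)+\iota(Y,W)$.*

*Proof.* The sum $X+W$ is a function of the pair $(X+Y,\,W-Y)$. Given $X$, this pair has entropy $h(Y)+h(W)$. Hence

$$\iota(X,W)\le h(X+Y)-h(Y)+h(W-Y)-h(W).$$

The symmetry of the Gaussian gives $h(W-Y)=h(W+Y)$. □

### A.2 One small Gaussian, used repeatedly, proves the limit theorem

This subsection proves Theorem 4. We add a small Gaussian to the sum and let it absorb the summands one block at a time.

**The distance.** For two laws, let $\mathsf D(P,Q)$ be the infimum of $\|\mathbb E[Y\mid X]-X\|_{L^2}$ over couplings with $X\sim P$ and $Y\sim Q$. This is the barycentric cost of Gozlan et al. (2017). Conditional Jensen gives the following properties.

- Conditioning on a σ-field larger than $\sigma(X)$ gives an upper bound. In particular $\mathsf D\le W_2$.
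- Adding the same independent vector to both sides does not increase $\mathsf D$.
- The triangle inequality holds, by gluing two couplings into a Markov chain.

Also $\mathsf D(N(0,P),N(0,Q))=0$ whenever $Q-P$ is positive semidefinite.

**One summand.** Let $X$ be sub-Gaussian with proxy 1, and let $\lambda>0$. Observe $Y_t=t\sqrt\lambda X+W_t$ for $t\in[0,1]$, where $W$ is an independent Brownian motion. Let $x_t$ and $A_t$ be the posterior mean and covariance of $X$. The filtering equations (Liptser & Shiryaev, 2001) say that $B_t=Y_t-\sqrt\lambda\int_0^tx_u\,du$ is a Brownian motion and that $dx_t=\sqrt\lambda A_t\,dB_t$. Since $x_0=0$,

$$\sqrt\lambda X+W_1=\int_0^1\big(\mathrm{Id}+\lambda(1-t)A_t\big)\,dB_t . \tag{3}$$

By the Donsker–Varadhan inequality and sub-Gaussianity, every law $\rho$ satisfies $|\operatorname{mean}\rho|^2\le2\,\mathrm{KL}(\rho\,\|\operatorname{Law}X)$. Apply this to the posterior and use (2):

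$$\lambda\int_0^1\mathbb E\|A_t\|^2dt=\mathbb E|x_1|^2\le2\,\mathrm I(X;Y_1)\le\lambda d. \tag{4}$$

The matrix $\mathbb EA_t=\operatorname{Cov}X-\operatorname{Cov}x_t$ decreases in $t$.

**One block.** Fix $s>0$ and a block of indices with total proxy $w=\sum_j\sigma_j^2$, discarding summands with $\sigma_j=0$. Put $\lambda=w/s$ and $\alpha_j=\sigma_j/\sqrt w$. Apply (3) independently to each $X_j/\sigma_j$, obtaining processes $Y^j,B^j,A^j$. Then

$$\sqrt s\sum_j\alpha_jY_1^j\ \stackrel{d}{=}\ \sum_jX_j+\sqrt sG.$$

The process $\bar B=\sum_j\alpha_jB^j$ is a Brownian motion. Define

$$H_t=\sum_j\alpha_j^2\,\mathbb EA^j_t,\qquad \tilde G=\int_0^1\big(\mathrm{Id}+\lambda(1-t)H_t\big)\,d\bar B_t .$$

Every centred square-integrable function of $\bar B$ has the form $\xi=\int_0^1\Xi_t\,d\bar B_t$. Itô's isometry gives

$$\mathbb E\Big\langle\sum_j\alpha_jY^j_1-\tilde G,\ \xi\Big\rangle=\lambda\int_0^1(1-t)\,\mathbb E\Big\langle\sum_j\alpha_j^2(A_t^j-\mathbb EA_t^j),\ \Xi_t\Big\rangle dt .$$

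The processes $A^j$ are independent. Cauchy–Schwarz and (4) therefore yield

$$\Big\|\mathbb E\Big[\sum_j\alpha_jY_1^j\,\Big|\,\bar B\Big]-\tilde G\Big\|_{L^2}^2\le\lambda^2d\sum_j\alpha_j^4\le\frac{\lambda^2\theta^2d}{w}.$$

The vector $\tilde G$ is Gaussian. Its covariance is $\int_0^1(\mathrm{Id}+\lambda(1-t)H_t)^2dt$, which is at least $\mathrm{Id}+\lambda H_1$. With $P=wH_1$ we obtain

$$\mathsf D\Big(N(0,s\,\mathrm{Id}+P),\ \sum_jX_j+\sqrt sG\Big)\le\theta\sqrt{wd/s}. \tag{5}$$

Both $P$ and $\sum_j\operatorname{Cov}X_j-P$ are positive semidefinite. By (4), the latter has trace at most $w\lambda d$.

**All blocks.** Take $s=\sqrt\theta$. Since $\sigma_j^2\le\theta$, a greedy partition gives at most $2/\theta$ blocks, each with $w\le2\theta$. Start from $S+\sqrt sG$ and apply (5) to one block after another. Each step returns a Gaussian of covariance at least $s\,\mathrm{Id}$, so the independent component $\sqrt sG$ is available again for the next step. Writing $P_b$ for the matrix of block $b$,

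$$\mathsf D\Big(N\big(0,s\,\mathrm{Id}+\textstyle\sum_bP_b\big),\ S+\sqrt sG\Big)\le2\sqrt2\,\theta^{1/4}\sqrt d .$$

Removing $\sqrt sG$ from both sides costs $2\theta^{1/4}\sqrt d$. The missing covariance $\operatorname{Cov}S-\sum_bP_b$ has trace at most $2\sqrt\theta\,d$, so restoring it costs $\sqrt2\,\theta^{1/4}\sqrt d$. Since $3\sqrt2+2<7$, the first claim follows.

For the second claim, $\mathbb E|S|^2=\mathbb E|\Gamma|^2\le d$. Hence

$$\mathbb E|S-\Gamma|^2=-2\,\mathbb E\big\langle\mathbb E[S\mid\Gamma]-\Gamma,\ \Gamma\big\rangle\le14\theta^{1/4}d.\qquad\square$$

### A.3 A few rivals give a coarse noise and a Euclidean structure

This is step 1 of Section 3. Let $Z$ be centred and finitely supported, with support spanning $\mathbb R^d$. Write $S_k=Z_1+\dots+Z_k$.

**Lemma 7** (coarse noise). *There is an absolute $\kappa\in(0,1)$ with the following property. For each $k\ge1$ there are a vector $V\preceq S_k$ of finite entropy and linear coordinates on $\mathbb R^d$ such that, for all $s\ge1$:*

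*(i) $\iota(Z,V)\le d/k$;*

*(ii) $\iota(V,\sqrt sG)\le Cds^{-\kappa}$;*

*(iii) $\iota\big(G,\sqrt s\sum_l\alpha_lV_l\big)\le Cds^{-\kappa}$, for independent copies $V_l$ and any finite list with $\sum_l\alpha_l^2=1$.*

*Proof.* Let $V$ and $\phi$ come from (F2) applied to $S_k$. We repeatedly use the cross-entropy bound $h(W)\le\mathbb E\phi(W)$.

(i) Averaging over which summand is omitted shows that $\frac k{k+1}S_{k+1}\preceq S_k$. Therefore $\frac k{k+1}(Z+V)\preceq S_k$, and

$$h(Z+V)-d\ln\tfrac{k+1}k\le\mathbb E\phi\big(\tfrac k{k+1}(Z+V)\big)\le\mathbb E\phi(S_k)=h(V).$$

*Choice of coordinates.* Let $\phi$ attain its minimum $\phi_*$ at $x_*$. Apply the cross-entropy bound to $(1-u)V+ux_*$. Convexity gives

$$h(V)+d\ln(1-u)\le(1-u)h(V)+u\phi_* .$$

Letting $u\to0$ yields $\phi_*\le h(V)\le\phi_*+d$. Choose coordinates in which the convex body $K=\{\phi\le\phi_*+d\}$ is in the position of (F3). Put $t=s^{1/6}$.

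We also use that a nonnegative integer variable with mean $u$ has entropy at most $\ln(1+u)+u\ln(1+1/u)\le2\sqrt u$.

(ii) Put $R=\max\{1,(\phi(V)-\phi_*)/d\}$ and $J=\lceil R/t\rceil$. Then $\mathbb ER\le2$, so $\mathbb E(J-1)\le2/t$. By convexity, $V\in x_*+Jt(K-x_*)$. This set is covered by at most $\exp(Dd/t^\beta)$ balls of radius $Jt^2\sqrt d$. Reveal $J$ and one such ball containing $V$. Then (2), with $\frac12\ln(1+x^2)\le x$, gives

$$\iota(V,\sqrt sG)\le2\sqrt{2/t}+Ddt^{-\beta}+dt^2s^{-1/2}\,\mathbb EJ .$$

(iii) First take a single copy of $V$. Put $J=\lceil|G|/(t\sqrt d)\rceil$, so that $\mathbb E(J-1)\le1/t$. The ball $Jt\mathbb B$ is covered by at most $\exp(Dd/t^\beta)$ translates of $Jt^2K$. Reveal $J$ and one translate containing $G$. Conditionally, $G/\sqrt s$ equals a constant plus $\eta X$, where $\eta=Jt^2/\sqrt s$ and $X\in K$ is independent of $V$. By convexity,

$$h(V+\eta X)\le d\ln(1+\eta)+\mathbb E\phi\Big(\frac{V+\eta X}{1+\eta}\Big)\le d\eta+\frac{h(V)+\eta(\phi_*+d)}{1+\eta}\le h(V)+2\eta d .$$

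Thus

$$\iota(G,\sqrt sV)\le2/\sqrt t+Ddt^{-\beta}+2dt^2s^{-1/2}\,\mathbb EJ .$$

Both displayed bounds have the required form, with $\kappa=\min\{1/12,\beta/6\}$.

For several copies, $\sum_l\alpha_lV_l+\sqrt uG$ has the law of $\sum_l\alpha_l(V_l+\sqrt uG_l)$. By (F4) its Fisher information is at most that of $V+\sqrt uG$. Integrating over $u\in(0,1/s)$ reduces the claim to a single copy. □

### A.4 Cheap side information leaves a sub-Gaussian residual

This is step 2.

**Lemma 8** (decomposition). *In the coordinates of Lemma 7, $Z$ can be coupled with a finitely valued $\omega$ such that $\mathrm I(Z;\omega)\le Cdk^{-\kappa}$. Given each value of $\omega$, the residual $X=Z-\mathbb E[Z\mid\omega]$ is sub-Gaussian with proxy $k^2$.*

*Proof.* Let $\mu$ be the law of $Z$. Over all couplings, minimise

$$\mathrm I(Z;\omega)+\tfrac1{2k^2}\,\mathbb E\big|Z-\mathbb E[Z\mid\omega]\big|^2 .$$

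The objective is the mean of a continuous function of the posterior $\mu_\omega$, subject to $\mathbb E\mu_\omega=\mu$. The posteriors lie in a finite-dimensional simplex. By compactness and Carathéodory's theorem, a finitely valued minimiser exists.

Compare it with $\omega=Z+\sqrt kG$. By Lemmas 6 and 7, this choice has information at most $d/k+Cdk^{-\kappa}$. Its mean squared error is at most $kd$. This proves the information bound.

Now fix a posterior $\mu_\omega$ of the minimiser and a law $\rho\ll\mu_\omega$. For small $\epsilon$, split $\mu_\omega=\epsilon\rho+(1-\epsilon)\rho_\epsilon$. Up to the positive factor $\mathbb P(\omega)$, the objective changes by

$$\epsilon\Big[\mathrm{KL}(\rho\|\mu_\omega)-\tfrac1{2k^2}|\operatorname{mean}\rho-\operatorname{mean}\mu_\omega|^2\Big]+O(\epsilon^2).$$

Minimality makes the bracket nonnegative. Hence

$$\ln\mathbb E[e^{\langle u,X\rangle}\mid\omega]=\max_\rho\big\{\langle u,\operatorname{mean}\rho-\operatorname{mean}\mu_\omega\rangle-\mathrm{KL}(\rho\|\mu_\omega)\big\}\le k^2|u|^2/2.\qquad\square$$

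### A.5 The covariance cancels: proof of Theorem 3

Restrict to the span of $Z$; the case $Z=0$ is trivial. Scale so that $v=1$, and put $N=\sum_j\nu_jZ_j$. Suppose first that $\theta\le2^{-20}$. Set

$$k=\lfloor\theta^{-1/20}\rfloor\ge2,\qquad\delta=1/k .$$

Work in the coordinates of Lemma 7 and take $\omega$ from Lemma 8. Let $A_\omega=\operatorname{Cov}(Z\mid\omega)$ and $M=\mathbb EA_\omega$. The eigenvalues of $A_\omega$ are at most $k^2$.

**(a) A nearly Gaussian minorant.** Give each $Z_j$ its own side information $\omega_j$ and residual $X_j$, independently across $j$. Condition on all the $\omega_j$ and apply Theorem 4 to the vectors $\nu_jX_j/k$. With $\hat M=\sum_j\nu_j^2A_{\omega_j}$,

$$\mathsf D\Big(N(0,\hat M),\ \sum_j\nu_jX_j\Big)<7k\theta^{1/4}\sqrt d .$$

Independence gives $\mathbb E\|\hat M-M\|^2\le\theta^2k^4d$. By (F5), $\mathbb EW_2^2(N(0,M),N(0,\hat M))\le\theta k^2d$.

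For each value of $(\omega_j)$, glue the two couplings. This produces a vector $\Gamma$ whose conditional law is always $N(0,M)$. So $\Gamma$ is independent of $(\omega_j)$, and $\sum_j\nu_j\mathbb E[Z_j\mid\omega_j]$ has mean zero given $\Gamma$. Consequently

$$U_1:=\mathbb E[N\mid\Gamma]=\Gamma+e,\qquad\|e\|_{L^2}\le8k\theta^{1/4}\sqrt d\le8k^{-4}\sqrt d . \tag{6}$$

By (F1), $U_1\preceq N$.

**(b) A coarse minorant.** Sort the positive weights by decreasing modulus and cut them into full blocks of $k$. Do the same with the negative weights. Let $b_l$ be the last weight of block $l$, with its sign.

By (F1), the sum over block $l$ dominates $b_lS_k$, and hence $b_lV$. Therefore $U_2:=\sum_lb_lV_l\preceq N$.

The number $kb_l^2$ is at least the sum of the squares of $b_l$ and the next $k-1$ weights of its sign. So

$$k\sum_lb_l^2\ge1-2(k-1)\theta^2\ge\tfrac12 . \tag{7}$$

**(c) The combination.** Take $Z$, $\Gamma$ and $U_2$ independent, and set $U=(1-\delta)U_1+\delta U_2\preceq N$. Then $aZ+U=T_1+T_2$, where

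$$T_1=aZ+(1-\delta)\Gamma,\qquad T_2=(1-\delta)e+\delta U_2 .$$

Since $(Z,T_1)\to e\to T_2$ is a Markov chain,

$$\mathrm I(Z;aZ+U)\le\mathrm I(Z;T_1)+\mathrm I(Z;T_2\mid T_1)\le\mathrm I(Z;T_1)+\mathrm I(e;T_2).$$

For the first term, reveal $\omega$. The residual $X$ lies in the range of $M$ and has covariance $M$. On that range, $aX+(1-\delta)\Gamma$ has covariance $(a^2+(1-\delta)^2)M$. Gaussian maximality gives

$$\mathrm I(Z;T_1)\le\mathrm I(Z;\omega)+\frac{\operatorname{rank}M}2\ln\Big(1+\frac{a^2}{(1-\delta)^2}\Big)\le\frac d2\ln(1+a^2)+Cdk^{-\kappa}.$$

For the second term, apply Lemma 6 with the intermediate noise $k^{-2}G$:

$$\mathrm I(e;T_2)\le\iota\big((1-\delta)e,\,k^{-2}G\big)+\iota(G,kU_2)\le32dk^{-4}+Cd(k/2)^{-\kappa}.$$

The first summand is bounded by (2) and (6). The second is bounded by Lemma 7(iii), because (7) gives $k^2\sum_lb_l^2\ge k/2\ge1$. This proves the theorem for $\theta\le2^{-20}$, with $c=\kappa/20$.

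**(d) Larger $\theta$.** Replace each $\nu_j$ by $L=2^{40}$ weights equal to $\nu_j/L$. The new interference is dominated by the old one. It has energy $v/L$ and share $\theta/\sqrt L\le2^{-20}$. The case already proved bounds the information by $\frac d2\ln(1+a^2/v)+\frac d2\ln L+Cd$. This suffices when $\theta>2^{-20}$. □

### A.6 From independent rivals to permutations: proof of Theorem 1

Collisions among independent rivals are rare, but the loss of a head on them is unbounded. We therefore remove their effect inside the convex order.

**Reductions.** Put $\gamma=n^{-1/10}$. Then $m\le1/\gamma$ and $\theta\ge m^{-1/2}\ge\sqrt\gamma$. Restrict to the span of the points. If $n$ is below an absolute constant, or if $d>1/\gamma$, then (1) follows from $F\le\ln n$. So assume that $n$ is large and $d\le1/\gamma$.

Rescale so that $|\nu_1|=\|\nu\|_\infty=1$. Let $Z$ be a uniformly chosen point. By John's theorem, choose coordinates with

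$$|u|\le\mathbb E|\langle u,Z\rangle|\le\sqrt d\,|u|\qquad\text{for all }u .$$

Then $\mathbb E|Z|\le d^{3/2}\le\gamma^{-3/2}$. Call $i$ *good* if $|z_i|\le\gamma^{-5/2}$. At most a fraction $\gamma$ of the indices are not good.

Let $Y=\pi(y)$, and let $L_1,\dots,L_m$ be the images of the rivals under $\pi$. Averaging the prediction over the rest of $\pi$ can only increase $F$, by concavity. The averaged prediction is

$$az_Y+\sum_j\nu_jz_{L_j}=a'z_Y+N',$$

where

$$a'=a-\frac{\sum_j\nu_j}{n-1},\qquad N'=\sum_j\nu_j\Big(z_{L_j}+\frac{z_Y}{n-1}\Big).$$

Given $Y$, the vector $N'$ is centred.

**Small corrections are available.** Fix a good value $Y=i$. We claim that every centred $R$ with $|R|\le1/8$ satisfies $R\preceq N'$.

Put $Z'=z_{L_1}+z_i/(n-1)$. Then $\mathbb E|\langle u,Z'\rangle|\ge\big(1-\frac{2|z_i|}{n-1}\big)|u|\ge|u|/2$. The convex set $\{\mathbb E[\chi Z']:0\le\chi\le1\}$ has support function $\frac12\mathbb E|\langle u,Z'\rangle|$. It therefore contains the ball of radius $1/4$.

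Let $\psi$ be convex. To compare centred vectors, we may subtract a tangent and assume $\psi\ge\psi(0)=0$. Every $x=\mathbb E[\chi Z']$ in that ball then satisfies

$$\psi(x)\le\mathbb E[\chi\psi(Z')]\le\mathbb E\psi(Z').$$

So $Z'$ dominates every centred vector bounded by $1/4$. Finally,

$$\mathbb E[N'\mid Y,L_1]=\Big(\nu_1-\frac{\sum_{j\ge2}\nu_j}{n-2}\Big)Z',$$

and the coefficient has modulus at least $1/2$. This proves the claim.

**Conditioning on no collision moves the minorant very little.** Under a law $\mathbb P$, let $Y,L_1,\dots,L_m$ be independent and uniform, and put $N=\sum_j\nu_jz_{L_j}$. Take $U$ from Theorem 3. Couple it with $(L_j)$, independently of $Y$, so that $\mathbb E[N\mid U]=U$.

Let $\mathcal D$ be the event that all $m+1$ indices are distinct. Then $\mathbb P(\mathcal D^c)\le m^2/n\le\gamma^8$. Under $\mathbb Q=\mathbb P(\cdot\mid\mathcal D)$, the indices have the permutation law.

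Put $\tilde U=\mathbb E_{\mathbb Q}[N'\mid U,Y]$ and $q=\mathbb P(\mathcal D^c\mid U,Y)$. Where $q<1$,

$$\Delta:=\tilde U-U=\frac{\sum_j\nu_j}{n-1}z_Y+\frac{qU-\mathbb E[N1_{\mathcal D^c}\mid U,Y]}{1-q}.$$

We have $\mathbb E|U|\le\mathbb E|N|\le\gamma^{-5/2}$. By symmetry, $\mathcal D$ is independent of each single $L_j$, so $\mathbb E[|N|1_{\mathcal D^c}]\le\gamma^{11/2}$. By Markov's inequality, outside an event of probability $4\gamma$ the index $Y$ is good and

$$q\le\gamma^7,\qquad|U|\le\gamma^{-7/2},\qquad\big|\mathbb E[N1_{\mathcal D^c}\mid U,Y]\big|\le\gamma^{9/2}.$$

For large $n$ these bounds give $|\Delta|\le\gamma^3$. Let $\mathcal E$ be the event that $Y$ is good, the three bounds hold, and an independent coin of success probability $1-\gamma$ succeeds.

**The movement can be cancelled.** On $\mathcal E$, set $R=-(1-\gamma)\Delta/\gamma$. Off $\mathcal E$, let $R$ be the function of $Y$ that makes $\mathbb E_{\mathbb Q}[R\mid Y]=0$. Since $\mathbb Q(\mathcal E^c\mid Y)\ge\gamma$, we have $|R|\le\gamma$ everywhere. If $Y$ is not good, then $R=0$.

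Under $\mathbb Q$ and given $Y$, both $\tilde U$ and $R$ are dominated by $N'$. Define

$$T=a'z_Y+(1-\gamma)\tilde U+\gamma R .$$

By (F1), concavity of the head and Gibbs' inequality,

$$F\le\mathbb E_{\mathbb Q}\ln[n\,p_Y(T)]\le\mathrm I_{\mathbb Q}(Y;T).$$

On $\mathcal E$, the vector $T$ equals $T_0:=a'z_Y+(1-\gamma)U$. So the law of $(Y,T)$ under $\mathbb Q$ is within total variation $6\gamma$ of the law of $(Y,T_0)$ under $\mathbb P$.

Couple the two pairs so that they agree with probability at least $1-6\gamma$. In both conditional entropies of $Y$, condition also on the indicator of agreement. Since $Y$ is uniform under both laws, this gives

$$\mathrm I_{\mathbb Q}(Y;T)\le\mathrm I_{\mathbb P}(Y;T_0)+6\gamma\ln n+H_2(6\gamma),$$

where $H_2$ is the binary entropy. The last two terms are at most $C\sqrt\gamma\le C\theta$.

Theorem 3 bounds $\mathrm I_{\mathbb P}(Y;T_0)$, with margin $a'/(1-\gamma)$. The function $x\mapsto\frac12\ln(1+x^2)$ is Lipschitz, and $|a-a'|/\sqrt v\le\sqrt m/(n-1)$. Replacing $a'/(1-\gamma)$ by $a$ therefore costs at most $Cd\gamma$. □

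### A.7 The Gaussian cloud: proof of Theorem 2

By exchangeability, take $\pi$ to be the identity and $y=1$. Put

$$x=\frac{az_1+\sum_j\nu_jz_j}{\sqrt{a^2+v}},\qquad\rho=\frac a{\sqrt{a^2+v}},\qquad\mathcal C=\frac d2\ln\Big(1+\frac{a^2}v\Big).$$

The vector $x$ is standard Gaussian. Its coordinatewise correlation with $z_1$ is $\rho_1=\rho$. Its correlation $\rho_i$ with any other $z_i$ satisfies $|\rho\rho_i|\le\theta/2$.

Let $e^{\Lambda(x,z)}$ be the density of a $\rho$-correlated Gaussian pair relative to an independent pair. Write $\Lambda_i=\Lambda(x,z_i)$. The stated head is the softmax of the $\Lambda_i$.

Mehler's formula gives $\mathbb Ee^{\Lambda_i}=(1-\rho\rho_i)^{-d}$. Hence $\mathbb Ee^{\Lambda_1}=e^{2\mathcal C}$, and $A=\frac1n\sum_{i\ne1}e^{\Lambda_i}$ has $\mathbb EA\le e^{\theta d}$. Diagonalising the quadratic form shows that $\Lambda_1$ has the law of $\mathcal C+\frac\rho2(|G|^2-|G'|^2)$. So it has mean $\mathcal C$ and variance at most $d$.

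The gain is $\Lambda_1-\ln(A+e^{\Lambda_1}/n)$. By Jensen's inequality, its mean is at least $\mathcal C-\theta d-e^{2\mathcal C}/n$.

The gain is also at least $\min\{\ln n,\Lambda_1\}-\ln(1+A)$. The mean of this quantity is at least $\min\{\ln n,\mathcal C\}-\frac12\sqrt d-\ln2-\theta d$. The two bounds together give the theorem. □

## B RELATED WORK: THE NEAREST BOUNDS, AND THE BORROWED TOOLS

**Nearest-neighbour decoding is the closest precedent for the formula.** Lapidoth (1996) shows that a random Gaussian codebook, decoded by distance, treats independent additive noise as Gaussian noise of the same power. Theorem 2 is a random-coding calculation of that kind. His converse concerns that ensemble and that decoder. Theorem 1 covers every codebook and every log-concave head, with interference generated by the codebook itself.

**Work on label embeddings studies particular codes or the simplex.** Hsu et al. (2009) and Zhang & Scott (2023) give guarantees from compressed sensing and from low coherence. Evron et al. (2023) show empirically that the assignment matters. The fibre mean and the separation of arrangement from assignment are due to Anonymous (2027). Alcala et al. (2026) study collapsed configurations in the orthoplex regime, where features are free rather than mixtures of label points.

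**Superposition bounds fix orders of magnitude.** Garg et al. (2026) prove nearly matching bounds, essentially quadratic in the sparsity, for linear recovery of every sparse input. Vompa (2026) gives high-probability guarantees at a dimension linear in the sparsity. Wang et al. (2026) show that $2k$ dimensions suffice for top-$k$ retrieval when queries are chosen freely. Our problem differs from these, since it asks for one strong component among many weak ones under log loss. For that problem Corollary 5 gives the leading constant.

**Earlier limit theorems need many summands or a spectral gap.** For bounded isotropic vectors, the bounds of Zhai (2018) and Eldan et al. (2020) make $W_2^2/d$ small only when the number of summands exceeds the dimension. Courtade et al. (2019) remove that requirement under a Poincaré inequality, which a nontrivial discrete law cannot satisfy. Theorem 4 borrows the martingale embedding of Eldan et al., and adds the repeated use of one small Gaussian across blocks. We know of no earlier bound that is uniform in $d$ under sub-Gaussianity alone.

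**The remaining tools have their own sources.** Lemma 7(i) adapts the volume argument of Danzer & Grünbaum (1962), with the log-concave projection in place of the convex hull. Parts (ii) and (iii) translate the covering estimates of Pisier and Vritsiou into information. Lemma 8 is the optimality condition of a quadratic rate–distortion problem, used in the spirit of the decompositions of Eldan (2020). Zou et al. (2026) prove a different Gaussian extremal property, for couplings of a law with itself, which does not involve sums of rivals.
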